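\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\reg}{R_{\mathrm F}}
\newcommand{\dg}{d_\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{Group Meritocratic Fairness from Adversarially Biased Feedback:\\ Minimax Regret for General Ranking Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

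\begin{document}
\maketitle

\begin{abstract}
In each of $T$ rounds an agent receives one independently drawn candidate from each of $K$ groups. It should select the candidate with the highest quantile of merit within its own group. This criterion is meant for evaluations that are not comparable across groups, yet the existing bandit guarantee requires the expected evaluation to be a fixed linear function of the context. We remove this requirement. Merit may be any function in a class whose pairwise comparisons have VC dimension $d$. Before every round, an adaptive adversary chooses for each group a hidden increasing map, of slope at least $\gamma$, from quantiles to expected feedback. We prove that the minimax fair pseudo-regret is, up to logarithmic factors,
\[
(d/\gamma^2)^{\frac12+\frac1{2K}}\;T^{\frac12-\frac1{2K}} .
\]
The upper bound holds for every $K$ and every such class. In particular the regret is $\tilde O(\sqrt{dT}/\gamma)$ even with more groups than rounds. Our policy solves $O(\log T)$ offline ranking problems and selects each group with probability exactly $1/K$ in every round. The lower bound holds for $T\gtrsim K^2d/\gamma^2$, already for linear merit, identical groups and one fixed distortion.
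\end{abstract}

\section{Introduction}

An employer fills one position per round. Each group puts forward a candidate, the employer hires one of them, and a supervisor reports how well that person did. The reports are the only evidence of merit, and they cannot be taken at face value. One supervisor marks a group down, the next compresses its scores, and a third grows harsher after seeing several of its members hired. The employer must learn from such reports whom to hire.

Grazzi, Akhavan, Falk, Cella and Pontil \cite{grazzi}, building on Kearns, Roth and Wu \cite{krw}, proposed a target that suits this situation. The \emph{relative rank} of a candidate is the fraction of its own group that it outperforms. A \emph{group meritocratic fair} (GMF) policy always picks the highest relative rank, and the \emph{fair pseudo-regret} adds up the shortfall in rank. Relative ranks do not change when the scores of a group pass through an increasing map, so the target is immune to all three supervisors.

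The learning guarantee in \cite{grazzi} does not have this invariance. The policy there fits a ridge regression, and the analysis needs the expected report to be the same linear function of the context in every round. The stated bound is $\tilde O(K^3+\sqrt{dT})$, with a factor that depends on the smallest nonzero eigenvalue of the second moment matrix of the contexts. No lower bound is given.

We ask whether it is enough that reports respect the order \emph{within} each group, and at what cost. One could expect the cost to be high. With a general model class, contextual bandits need regret of order $\sqrt{KT}$ even with honest feedback \cite{agarwal}. Here each round also brings $K$ new unknown distortions and only one report, so no two reports need be on the same scale.

We show that the regret is nevertheless at most $\tilde O(\sqrt{dT}/\gamma)$ for every ranking class of VC dimension $d$ and every number of groups, where $\gamma$ bounds the slope of the distortions from below. For a fixed number of groups it is polynomially smaller. The optimal exponent of $T$ is $\frac{K-1}{2K}$, which is $1/4$ for two groups and $1/3$ for three.

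\textbf{Contributions and Organization.} Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:policy} presents the Fair-Probe policy and proves that it satisfies demographic parity. Section~\ref{sec:regret} proves the upper bound (Theorem~\ref{th:upper}). Its two main tools are a $1/n$ rate for learning an order from adversarially distorted feedback, and an inequality that converts pairwise errors at all scales into rank errors at the top. The theorem also improves the bound stated in \cite{grazzi} for linear rewards. Section~\ref{sec:lower} gives the matching lower bound (Theorem~\ref{th:lower}), and Section~\ref{sec:conc} concludes.

\textbf{Notation.} We write $[K]=\{1,\dots,K\}$, $x\wedge y=\min(x,y)$, $x\vee y=\max(x,y)$ and $x_+=x\vee0$. A random variable is called uniform if it is uniform on $[0,1]$. The letters $c,C$ denote positive universal constants that may change from line to line. Throughout, $K,T\ge2$, $\delta\in(0,1)$ and
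\[
L:=\log(KT/\delta),\qquad \dg:=d/\gamma^2 .
\]
The symbol $\tilde O$ hides powers of $L$. Relations between sets of contexts are understood up to null sets.

\section{Related Works}\label{sec:related}

Meritocratic fairness in bandits goes back to Joseph et al.\ \cite{joseph}. Recent minimax results for individual notions of fairness include \cite{zhangwang,xue}. In these works fairness is a constraint and regret is measured in rewards. Comparison by within-group rank was introduced in \cite{krw} for observed scores and brought to bandits in \cite{grazzi}, from which we take the objective and the notion of parity.

Biased evaluations are often modelled by one parameter per group, either a multiplicative factor \cite{kr} or an additive offset \cite{schumann,gaucher}. Single-index bandits allow an unknown link applied to a linear score \cite{kang,macai,dey}. For a fixed increasing link and a known context density, Kang et al.\ \cite{kang} obtain standard regret $\tilde O(dK^{3/2}\sqrt T)$. Ma and Cai \cite{macai} use maximum rank correlation to estimate the index. In our setting the score need not be linear, and the link changes adversarially with the group and the round.

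For general model classes, the optimal standard regret grows like $\sqrt{KT}$ \cite{agarwal,fr}. Zhu and Mineiro \cite{zhu} remove $K$ by competing with the top $h$ fraction of the actions, at cost $\sqrt{T/h}$. Adding the resulting loss $hT$ in rank leads to $T^{2/3}$. Without contexts, $\sqrt T$ is attainable with infinitely many arms whose means are uniform \cite{berry}. Relative ranks are always uniform, and our result for many groups extends that phenomenon to arbitrary VC classes.

Our estimator is a two-sample version of the rank estimators of Han \cite{han} and Cavanagh and Sherman \cite{cs}. Cl\'emen\c{c}on, Lugosi and Vayatis \cite{clv} showed that averaging over all pairs reduces the variance enough to give excess ranking risk $n^{-1+o(1)}$, for i.i.d.\ data and a regression function with bounded density. Proposition~\ref{prop:learn} builds on their idea. It has to handle adversarial labels, and groups that are sampled once or never. We also use successive halving \cite{karnin} and the usual margin argument \cite{gz}.

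\section{Group Meritocratic Fairness with Biased Feedback}\label{sec:problem}

In round $t\in[T]$ the agent sees a pool of contexts $X_{t,1},\dots,X_{t,K}$ in a measurable space $\mathcal X$, one per group. It selects $a_t\in[K]$ and receives feedback $y_t\in[0,1]$. Contexts of group $a$ have an unknown law $P_a$, and the merit of a context is given by an unknown function $h^*:\mathcal X\to\R$. Let $\mathcal F_a$ be the CDF of $h^*(X)$ for $X\sim P_a$. The relative rank of $x$ in group $a$ is $U_a(x):=\mathcal F_a(h^*(x))$, and we put $U_{t,a}:=U_a(X_{t,a})$.

\begin{definition}[Fair pseudo-regret \cite{grazzi}]
A policy is GMF if it always selects a maximizer of $U_{t,a}$. The fair pseudo-regret of a policy is
\[
\reg(T):=\sum_{t=1}^T\Big(\max_{a\in[K]}U_{t,a}-U_{t,a_t}\Big).
\]
\end{definition}

Before the pool of round $t$ is drawn, an adversary chooses \emph{distortions} $g_{t,a}:[0,1]\to[0,1]$, $a\in[K]$. It may use $h^*$, the laws $P_a$, the agent's policy and the whole past. The agent never sees the distortions. Let $\Hist_{t-1}$ denote everything that precedes the pool of round $t$, including $g_{t,1},\dots,g_{t,K}$.

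\begin{assumption}\label{ass}
There are $d\ge1$ and $\gamma\in(0,1]$ such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item The pool of round $t$ has law $P_1\otimes\dots\otimes P_K$ and is independent of $\Hist_{t-1}$.
\item Every $\mathcal F_a$ is continuous.
\item $h^*$ lies in a known class $\M$, and the sets $\{(x,z):h(x)>h(z)\}$, $h\in\M$, form a class of VC dimension at most $d$.
\item Given $\Hist_{t-1}$, the pool and the agent's random choices in round $t$, the mean of $y_t$ is $g_{t,a_t}(U_{t,a_t})$. Moreover $g_{t,a}(u)-g_{t,a}(u')\ge\gamma(u-u')$ whenever $u\ge u'$.
\end{enumerate}
\end{assumption}

Conditions (i) and (ii) are also required in \cite{grazzi}. They make the $U_{t,a}$ independent and uniform. Condition (iii) holds for linear functions on $\R^d$, and for a finite class with $d=\log_2|\M|$. The context may contain the group label, so merit may differ between groups, in which case $d$ is the dimension of the joint class. We make the customary measurability assumptions on $\M$, so that the suprema and maximizers below are random variables.

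Condition (iv) says that the feedback retains some signal. For honest feedback with mean $h^*(x)$, it holds with $\gamma=1/M$ when the reward densities are at most $M$, which is the constant appearing in \cite{grazzi}. The distortions may be discontinuous, and there is no limit on how much they change over time.

\begin{remark}
The adversary has to move before it sees the pool. Otherwise, for $\gamma\le1/2$, the choice $g_{t,a}(u)=\frac12+\gamma(u-U_{t,a})$ would let it answer with a fair coin in every round.
\end{remark}

\section{The Fair-Probe Policy}\label{sec:policy}

Greedy selection visits every group, but it does not sample a group evenly. The estimated rank of the selected candidate has density about $Ku^{K-1}$, so a candidate who is wrongly ranked low is rarely tried.\footnote{The eigenvalue estimate in \cite[Appendix C.3]{grazzi} identifies the second moment of the selected context with that of its group. We do not rely on any result of that paper.} Our policy therefore learns only from \emph{probes}, in which a shortlisted candidate is selected without any further look at its context. With few groups, a probe is cheap when all competitors look weak. With many groups this almost never happens, and we make probes cheap by repeatedly halving the shortlist.

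To break ties, the agent appends an independent uniform tag $\xi(x)$ to each context. From now on the tag is part of the context. Write $x\succ_h z$ if $(h(x),\xi(x))$ exceeds $(h(z),\xi(z))$ lexicographically. In stage $j$ the policy holds an order $\succ_j$ within each group. The \emph{depth} of $x$ in group $a$ is the mass ranked above it,
\[
V_{j,a}(x):=P_a\{z:z\succ_j x\}.
\]
For independent $X,Z\sim P_a$, the variable $V_{j,a}(X)$ is uniform, and almost surely $X\succ_jZ$ if and only if $V_{j,a}(X)<V_{j,a}(Z)$. Indeed, the $k$th moment of the depth is the probability $1/(k+1)$ of being last among $k+1$ draws. The policy works with an empirical version $\hat V_{j,a}$ of the depth.

Fix a parameter $\eps\in[T^{-1/2},1]$ and a sufficiently large universal constant $c_0$. The schedule is as follows.
\begin{center}
\begin{tabular}{l|llll}
 & shortlist $s_j$ & threshold $v$ & block length $n_j$ & last stage $J$\\ \hline
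few groups, $K\le5L$ & $1$ & $\eps^{1/K}$ & $2^j\lceil c_0K^2L/v\rceil$ & $\infty$\\
many groups, $K>5L$ & $2^{-j}$ & $1$ & $2^j\lceil c_0L\eps T\rceil$ & $\lfloor\log_2(K/(5L))\rfloor$
\end{tabular}
\end{center}

\begin{algorithm}[ht]
\caption{Fair-Probe (stopped after $T$ rounds)}\label{alg}
\begin{algorithmic}[1]
\State Let $\succ_0$ be the order of the tags and $\hat V_{0,a}(x):=1-\xi(x)$.
\For{$j=0,1,\dots,J$}
\State Set $S_{j,a}:=\{x:\hat V_{j,a}(x)\le s_j\}$. Let $I^1_j,I^2_j,I^3_j$ be the next three blocks of $n_j$ rounds.
\For{each round $t$ of these blocks}
\State Draw $b$ uniformly from the shortlist $\mathcal C_t:=\{a:X_{t,a}\in S_{j,a}\}$, if it is nonempty.
\State \textbf{If} $\mathcal C_t\neq\emptyset$ and $\hat V_{j,a}(X_{t,a})\ge1-v$ for all $a\ne b$, select $a_t=b$ and call $t$ a \emph{probe}.
\State \textbf{Else} select $a_t$ uniformly among the minimizers of $\hat V_{j,a}(X_{t,a})$.
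\EndFor
\State Let $h_j\in\M$ maximize
\[
\Phi_j(h):=\frac1{n_j}\sum_{\text{probes }t\in I^1_j}\ \sum_{t'\in I^2_j}y_t\,\ind{X_{t',a_t}\in S_{j,a_t},\ X_{t,a_t}\succ_hX_{t',a_t}}.
\]
\State In each group $a$, obtain $\succ_{j+1}$ from $\succ_j$ by reordering the top set $S_{j,a}$ according to $\succ_{h_j}$.
\State Set $\hat V_{j+1,a}(x):=n_j^{-1}\sum_{t\in I_j^3}\ind{X_{t,a}\succ_{j+1}x}$.
\EndFor
\State In all remaining rounds select uniformly among the minimizers of $\hat V_{J+1,a}(X_{t,a})$.
\end{algorithmic}
\end{algorithm}

The objective $\Phi_j$ compares each probed candidate with members of its own group who arrive \emph{later}, and whose feedback is not used. This timing prevents the adversary from correlating its distortions with the sampling error of the comparison set. The distortions are never estimated.

\begin{lemma}[Demographic parity]\label{lm:parity}
Under Assumption~\ref{ass}(i), and for arbitrary feedback, Fair-Probe satisfies $\Pr(a_t=a)=1/K$ for all $t\in[T]$ and $a\in[K]$.
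\end{lemma}
\begin{proof}
Let $\succ_j$ be the order in use in round $t$. If $j\ge1$, condition on the history up to the end of $I^2_{j-1}$, which determines $\succ_j$. The depths of the contexts in $I^3_{j-1}$ and in round $t$ are then independent and uniform. Hence the variables $\hat V_{j,a}(X_{t,a})$, $a\in[K]$, are i.i.d. This is also true for $j=0$. The selection rule sees only these variables and treats the groups symmetrically.
\end{proof}

This is the information averaged demographic parity of \cite{grazzi}.

\begin{remark}[Computational cost]
At most $1+\log_2T$ stages are started. Each needs one weighted pairwise ranking optimization over $\M$, and all other steps take polynomial time given evaluations of the $h_j$. We do not claim that this optimization is tractable for every class.
\end{remark}

\section{Regret Analysis}\label{sec:regret}

In this section Assumption~\ref{ass} holds, and statements about $h_j$ or $\hat V_{j,a}$ refer to those computed by time $T$. We begin with the accuracy of the empirical depths (proof in Appendix~\ref{app:aux}).

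\begin{lemma}\label{lm:cal}
With probability at least $1-\delta/3$, for all $j\ge1$ and $a\in[K]$, $P_a$-almost everywhere,
\[
|\hat V_{j,a}-V_{j,a}|\le C\sqrt{\frac{V_{j,a}(1-V_{j,a})L}{n_{j-1}}}+\frac{CL}{n_{j-1}},
\]
where $C$ does not depend on $c_0$.
\end{lemma}

Once $X_{t,a}\in S_{j,a}$, whether group $a$ is probed depends only on the other contexts and on the draw of $b$. So there are numbers $\lambda_{j,a}\in[0,1]$, determined at the start of stage $j$, such that in every round of that stage
\begin{equation}\label{eq:probe}
\Pr(t\text{ is a probe},\ a_t=a,\ X_{t,a}\in A\mid\Hist_{t-1})=\lambda_{j,a}\,P_a(A\cap S_{j,a}).
\end{equation}
We measure the error of $h$ on the shortlist by its misordered pairs, weighted by their gap in relative rank:
\[
D_{j,a}(h):=\iint_{S_{j,a}\times S_{j,a}}\big(U_a(z)-U_a(x)\big)_+\ind{x\succ_hz}\dd P_a(x)\dd P_a(z).
\]

\begin{proposition}[Learning the order]\label{prop:learn}
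With probability at least $1-\delta/3$, for all $j$,
\[
\sum_{a=1}^K\lambda_{j,a}D_{j,a}(h_j)\le\frac{C\dg L}{n_j}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:learn}. The bound has no term proportional to $K$. It also holds however few probes an individual group receives.

With many groups, a halving step may discard excellent candidates or keep poor ones, and we must show that these mistakes do not compound. In the next lemma $\Delta$ plays the role of the true depth $1-U_a$, and $V$ that of the learned depth.

\begin{lemma}[From pairs to ranks]\label{lm:scale}
Let $\Delta$ and $V$ be uniform, with any joint law, and let $(\Delta',V')$ be an independent copy of $(\Delta,V)$. For $s\in(0,1]$ define
\[
B(s):=\E\Big[\tfrac12(\Delta\wedge s-V\wedge s)^2+(\Delta-s)_+(s-V)_+\Big].
\]
Then
\[
\frac{B(s)}{s^2}\le\E\left[\frac{(\Delta-\Delta')_+\ind{V<V'}}{(V'\vee s)^2}\right].
\]
\end{lemma}
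\begin{proof}
The integrand of $B(s)$ equals $\int_0^s(\Delta-r)(\ind{V\le r}-\ind{\Delta\le r})\dd r$, as one checks separately for $V<\Delta$ and $V\ge\Delta$. By uniformity, $B$ is continuously differentiable and
\[
B'(r)=\E[\Delta\ind{V\le r}]-r^2/2,\qquad B(r)=\E[\Delta(r-V)_+]-r^3/6 .
\]
Let $G(r):=\E[(\Delta-\Delta')_+\ind{V<V'\le r}]$. We split it using $2x_+=x+|x|$. First,
\[
\E[(\Delta-\Delta')\ind{V<V'\le r}]=\E[\Delta(r-2V)\ind{V\le r}]=2B(r)-rB'(r)-r^3/6.
\]
Second, $\varphi(u):=\Pr(\Delta\le u,V\le r)$ is $1$-Lipschitz and increases from $0$ to $r$. Therefore
\[
\E[|\Delta-\Delta'|\ind{V<V'\le r}]=\int_0^1\varphi(u)(r-\varphi(u))\dd u\ge\int_0^ry(r-y)\dd y=r^3/6 .
\]
Adding the two displays gives $2G(r)\ge2B(r)-rB'(r)$, that is, $-(B(r)/r^2)'\le2G(r)/r^3$. Since $B'(1)=0$, it also gives $B(1)\le G(1)$. Hence
\[
B(s)/s^2\le G(1)+\int_s^12G(r)r^{-3}\dd r .
\]
The claim follows from Fubini's theorem and $1+\int_{V'\vee s}^12r^{-3}\dd r=(V'\vee s)^{-2}$.
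\end{proof}

The first term of $B(s)$ controls rank errors within the top $s$ fraction, and the second controls weak candidates who are placed there. The right-hand side splits into one term per halving step, so the errors of the steps simply add. Together with a margin argument, this bounds the conditional regret
\[
\bar r_t:=\E\big[\max_aU_{t,a}-U_{t,a_t}\mid\Hist_{t-1}\big].
\]

\begin{lemma}[Instant regret bound]\label{lm:inst}
Let $\eta:=\dg/(\eps T)$. On the events of Lemma~\ref{lm:cal} and Proposition~\ref{prop:learn}:
\begin{enumerate}[label={\rm(\roman*)}]
\item with few groups, $\bar r_t\le4v^{K+1}+CK^2L\,\dg v^{1-K}/n_j$ in every stage $j\ge1$;
\item with many groups, $\bar r_t\le2s_j+CL\eta$ in every stage $j\le J$;
\item with many groups, $\bar r_t\le CL^3\eta$ after stage $J$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:inst}. Summing over the rounds yields the upper bound.

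\begin{theorem}\label{th:upper}
Under Assumption~\ref{ass}, for every $\eps\in[T^{-1/2},1]$, Fair-Probe satisfies with probability at least $1-\delta$
\[
\reg(T)\le CL^4\,\eps^{1/K}\Big(\eps T+\frac{\dg}{\eps}\Big).
\]
In particular, if $T\ge\dg$ and $\eps=\sqrt{\dg/T}$, then
\[
\reg(T)\le CL^4\,(d/\gamma^2)^{\frac12+\frac1{2K}}\,T^{\frac12-\frac1{2K}}\le CL^4\sqrt{dT}/\gamma .
\]
\end{theorem}
\begin{proof}
The regret of a round lies in $[0,1]$, and $e^x\le1+2x$ on this interval. So $\exp(\reg(t)-2\sum_{i\le t}\bar r_i)$ is a supermartingale. With probability at least $1-\delta/3$ we thus have $\reg(T)\le2\sum_t\bar r_t+\log(3/\delta)$. It remains to sum Lemma~\ref{lm:inst} over at most $CL$ stages.

With few groups, stage $0$ contributes at most $3n_0\le CK^2Lv^{1-K}$. Hence
\[
\sum_t\bar r_t\le4Tv^{K+1}+CK^2L^2\dg v^{1-K},
\]
and we conclude from $K\le5L$ and $v^K=\eps$.

With many groups, $n_js_j\le CL\eps T$, so $\sum_t\bar r_t\le CL^2\eps T+CL^3\eta T$. We conclude from $\eta T=\dg/\eps$ and $\eps^{1/K}\ge T^{-1/(2K)}\ge e^{-1/10}$.
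\end{proof}

Taking $\delta=1/T$ gives the same bounds in expectation. The choice $\eps=T^{-1/2}$ needs neither $d$ nor $\gamma$, and gives regret $\tilde O(\dg T^{\frac12-\frac1{2K}})$.

The theorem also covers the model of \cite{grazzi}. Compared with the bound stated there, it lowers the exponent of $T$ and removes both the eigenvalue and the $K^3$ term.

\begin{corollary}[Linear rewards]\label{cor:lin}
Let Assumption~\ref{ass}(i) hold, and let the agent observe $r_t=\langle\mu^*,X_{t,a_t}\rangle$ plus conditionally centered $R$-subgaussian noise, with $\mu^*\in\R^d$ and $R>0$. Suppose that each $\langle\mu^*,X_{t,a}\rangle$ lies in $[-H,H]$ and has density at most $M$, where $H,R,M$ are known. Then a policy satisfying demographic parity achieves, with probability at least $1-2\delta$,
\[
\reg(T)=\tilde O\Big(\big(M^2(H+R)^2d\big)^{\frac12+\frac1{2K}}\,T^{\frac12-\frac1{2K}}\Big).
\]
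\end{corollary}
\begin{proof}
Let $H':=H+R\sqrt{2L}$, and let $\tilde r_t$ be $r_t$ clipped to $[-H',H']$. Give Fair-Probe a Bernoulli variable of mean $\frac12+\tilde r_t/(2H')$ as feedback. Integrating the subgaussian tail shows that its conditional mean is within $e^{-L}\le\delta/T$ of $\frac12+\langle\mu^*,X_{t,a_t}\rangle/(2H')$. Outside an event of probability $\delta$, the run can therefore be coupled with one in which this mean is exact. That run satisfies Assumption~\ref{ass} with $\gamma=1/(2H'M)$. Apply Theorem~\ref{th:upper}, noting that the claim is trivial if $T<\dg$.
\end{proof}

\begin{remark}[Standard regret]
Suppose that merit has the same law in all groups, supported on an interval and with density at least $m$ there. Then the standard regret in \emph{true} merit is at most $\reg(T)/m$. Under Assumption~\ref{ass}, such contextual bandits thus have regret $\tilde O(\sqrt{dT}/(\gamma m))$ for every VC class, without the factor $\sqrt K$ that is necessary in general \cite{agarwal}.
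\end{remark}

\section{A Matching Lower Bound}\label{sec:lower}

\begin{theorem}\label{th:lower}
There are universal constants $c,C>0$ with the following property. Let $K\ge2$, $d\ge3$, $\gamma\le1/4$ and $T\ge CK^2d/\gamma^2$, and let $\M$ be the class of linear functions on $\R^d$. For every policy there is an instance satisfying Assumption~\ref{ass} on which
\[
\E[\reg(T)]\ge c\,(d/\gamma^2)^{\frac12+\frac1{2K}}\,T^{\frac12-\frac1{2K}} .
\]
In this instance all groups have the same context law, which may be revealed to the agent, and the distortion depends on neither the group nor the round.
\end{theorem}
\begin{proof}[Proof sketch (proof in Appendix~\ref{app:lower})]
Let $\eps=\sqrt{\dg/T}$ and $\beta=\eps^{1/K}/2$. We hide excellent candidates, of total mass about $\eps\beta$, among those who appear to form the bottom $\beta$ fraction. Missing them costs about $\eps\beta$ per round. Finding them takes more than $\eps T$ selections from the bottom. Each of these costs $\beta$ unless the whole pool is weak, which happens in only $(2\beta)^KT=\eps T$ rounds on average. Either way the regret is of order $\eps\beta T$.
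\end{proof}

In this range of parameters, Theorem~\ref{th:upper} is therefore optimal in $T$, $K$, $d$ and $\gamma$ simultaneously, up to logarithms. The lower bound does not ask for demographic parity, so parity does not change the minimax rate. Neither does passing from linear merit to an arbitrary VC class, or from one unknown distortion to adversarial group-specific ones.

\section{Conclusions and Future Work}\label{sec:conc}

Group meritocratic fairness can be learned from feedback that only preserves the order within each group, provided that it keeps a minimal slope. The minimax fair pseudo-regret has exponent $\frac{K-1}{2K}$ in $T$, and a policy with exact demographic parity attains it up to logarithms.

Several points are not settled here. The lower bound uses the freedom to choose a distortion, so it does not show that Corollary~\ref{cor:lin} is tight for undistorted linear rewards. It also does not cover more than about $\sqrt{T/\dg}$ groups, where we prove only the upper bound. We have not optimized the logarithms. Finally, it would be useful to know whether, for linear merit, the rate can be attained in time polynomial in $d$.

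\appendix
\begin{center}{\Large\bf Appendices}\end{center}

Appendix~\ref{app:aux} collects standard tools. Appendix~\ref{app:main} proves Proposition~\ref{prop:learn} and Lemma~\ref{lm:inst}. Appendix~\ref{app:lower} proves the lower bound.

\section{Auxiliary Lemmas}\label{app:aux}

We use Freedman's inequality \cite{freedman} in the following form, which contains Bernstein's inequality. Consider martingale differences bounded by $2$ whose conditional variances sum to at most a constant $\sigma^2$. With probability at least $1-2e^{-\Lambda}$, their sum has absolute value at most $C(\sigma\sqrt\Lambda+\Lambda)$.

\begin{proof}[Proof of Lemma~\ref{lm:cal}]
Condition on the history up to the end of $I^2_{j-1}$ and put $n=n_{j-1}$. Then $\hat V_{j,a}=\hat F(V_{j,a})$ almost everywhere, where $\hat F$ is the empirical CDF of $n$ independent uniform variables. Apply Bernstein's inequality with $\Lambda=CL$ at the points $r=i/n$, and take a union bound over $i$, $j$ and $a$. This gives $|\hat F(r)-r|\le C\sqrt{r(1-r)L/n}+CL/n$ at these points. Monotonicity of $\hat F$ extends the bound to all $r\in[0,1]$, with a larger $C$.
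\end{proof}

For $h,h'\in\M$ let
\[
A_{h,h'}:=\{(x,z):\ind{x\succ_hz}\ne\ind{x\succ_{h'}z}\},\qquad\rho(h,h'):=\sum_a(P_a\otimes P_a)(A_{h,h'}).
\]
The next lemma adapts the packing argument of \cite{dudley} and the double sampling argument of \cite{hw}.

\begin{lemma}\label{lm:net}
Let $d,n\le T$, and call $h,h'$ \emph{close} if $\rho(h,h')\le1/(2n)$.
\begin{enumerate}[label={\rm(\roman*)}]
\item There is $\mathcal N\subseteq\M$ with $\log|\mathcal N|\le CdL$ such that every $h\in\M$ is close to a member of $\mathcal N$.
\item Let $X_{t,a},Z_{t,a}\sim P_a$, for $t\in[n]$ and $a\in[K]$, be independent, and let $\Lambda>0$. With probability at least $1-2n(4nK+1)^{2d}2^{-\Lambda}$, all close $h,h'$ satisfy
\[
\frac1n\sum_{t,i\in[n]}\sum_a\ind{(X_{t,a},Z_{i,a})\in A_{h,h'}}\le\Lambda .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Given the tags, whether $x\succ_hz$ is determined by $\ind{h(x)>h(z)}$ and $\ind{h(z)>h(x)}$. By Sauer's lemma, the orders $\succ_h$ thus produce at most $(2m+1)^d$ patterns on any $m$ pairs.

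(i) Take $N\ge2$ members of $\M$, no two of them close. Draw $k=\lceil4n\log N\rceil$ independent pairs from each $P_a\otimes P_a$. Two given members have the same pattern with probability at most $e^{-k/(2n)}\le N^{-2}$. So for some draw all patterns differ, and $N\le(2Kk+1)^d$. This implies $\log N\le Cd\log(Knd)\le CdL$. Let $\mathcal N$ be a maximal family of this kind.

(ii) Fix a cyclic shift $k$ of $[n]$. The $nK$ pairs $(X_{t,a},Z_{t+k,a})$ are independent. For close $h,h'$, the expected number of them in $A_{h,h'}$ is at most $1/2$. An independent copy of this sample therefore misses $A_{h,h'}$ with probability at least $1/2$. Let $p$ be the probability that some such set contains at least $\Lambda$ pairs of the sample. Then with probability at least $p/2$, some such set contains at least $\Lambda$ pairs of the sample and none of the copy.

Swap each pair with its copy independently with probability $1/2$, which preserves the joint law. There are at most $(4nK+1)^{2d}$ patterns of the sets $A_{h,h'}$ on the double sample. Each produces the last event with probability at most $2^{-\Lambda}$. Hence $p\le2(4nK+1)^{2d}2^{-\Lambda}$. Take a union bound over the $n$ shifts and average over them.
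\end{proof}

\begin{lemma}[Margin]\label{lm:margin}
Let the pairs $(\Delta_a,\hat V_a)$, $a\in[K]$, be independent, with each $\Delta_a$ uniform. Let $\hat a$ be any minimizer of $\hat V_a$, let $s\in(0,1]$, and put $e_a:=|\Delta_a\wedge s-\hat V_a\wedge s|$. Then
\[
\E\big[(\Delta_{\hat a}-\min_a\Delta_a)\ind{\Delta_{\hat a}\le s}\big]\le4K\sum_a\E[e_a^2].
\]
\end{lemma}
\begin{proof}
Let $a^*$ minimize $\Delta_a$. If $\Delta_{\hat a}\le s$, then $\Delta_{\hat a}-\Delta_{a^*}\le e_{\hat a}+e_{a^*}\le2(e_{\hat a}\vee e_{a^*})$. So the integrand is at most
\[
\sum_a\sum_{b\ne a}|\Delta_a-\Delta_b|\,\ind{|\Delta_a-\Delta_b|\le2e_a}.
\]
Given $(\Delta_a,\hat V_a)$, each term has mean at most $\int_{-2e_a}^{2e_a}|u|\dd u=4e_a^2$.
\end{proof}

\section{Proofs of Results in Sec.~\ref{sec:regret}}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:learn}}\label{app:learn}

Fix a stage, condition on the history at its start, and drop the index $j$. Put $\ell(h):=\sum_a\lambda_aD_a(h)$. By \eqref{eq:probe} we have $\ell(h)\le\sum_a\lambda_aP_a(S_a)\le1$, so we may assume $d\le T$. Let $\Lambda\ge1$. In Steps 1--3 we fix $h\in\M$ and write $\ell=\ell(h)$.

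\emph{Step 1: a variance inequality.} Define
\[
\kappa_a(x,z):=\big(\ind{x\succ_{h^*}z}-\ind{x\succ_hz}\big)\ind{x,z\in S_a},\qquad m_a(x):=\int|\kappa_a(x,z)|\dd P_a(z).
\]
Almost everywhere, $\kappa_a$ is antisymmetric and, where it is nonzero, has the sign of $U_a(x)-U_a(z)$. Hence
\[
D_a(h)=\frac12\iint|U_a(x)-U_a(z)|\,|\kappa_a(x,z)|\dd P_a(x)\dd P_a(z).
\]
Since $U_a$ is uniform under $P_a$, the integral of $|u-U_a(z)|$ over a set of mass $m$ is at least $m^2/4$, for every $u$. It follows that
\begin{equation}\label{eq:var}
\sum_a\lambda_a\int m_a^2\dd P_a\le8\ell .
\end{equation}

\emph{Step 2: the probes.} For $t\in I^1$ let $\chi_t$ indicate that $t$ is a probe, and set
\[
\zeta_t:=\chi_t\,y_t\int\kappa_{a_t}(X_{t,a_t},z)\dd P_{a_t}(z)\in[-1,1].
\]
By \eqref{eq:probe}, antisymmetry and Assumption~\ref{ass}(iv),
\[
\E[\zeta_t\mid\Hist_{t-1}]=\sum_a\frac{\lambda_a}2\iint\big(g_{t,a}(U_a(x))-g_{t,a}(U_a(z))\big)\kappa_a(x,z)\dd P_a(x)\dd P_a(z)\ge\gamma\ell .
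\]
By \eqref{eq:var}, $\E[\zeta_t^2\mid\Hist_{t-1}]\le8\ell$. Freedman's inequality gives, with probability at least $1-2e^{-\Lambda}$,
\begin{equation}\label{eq:drift}
\sum_{t\in I^1}\zeta_t\ge\gamma n\ell-C\sqrt{n\ell\Lambda}-C\Lambda .
\end{equation}

\emph{Step 3: the comparison block.} We have $\Phi(h^*)-\Phi(h)=\sum_{t'\in I^2}\sum_a\psi(a,X_{t',a})$, where
\[
\psi(a,z):=\frac1n\sum_{t\in I^1}\chi_t\ind{a_t=a}\,y_t\,\kappa_a(X_{t,a},z)\in[-1,1].
\]
Given the history up to the end of $I^1$, this is a sum of independent variables. Its mean is $\sum_t\zeta_t$ and its variance is at most $n\|\psi\|^2$, where $\|f\|^2:=\sum_a\int f(a,z)^2\dd P_a(z)$.

To bound this variance, let $\phi_t(a,z):=\chi_t\ind{a_t=a}|\kappa_a(X_{t,a},z)|$, so that $|\psi|\le n^{-1}\sum_t\phi_t$. Selections within a stage do not use the feedback of that stage. The $\phi_t$ are therefore i.i.d.\ elements of a Hilbert space, with $\|\phi_t\|\le1$. Their mean is the function $\lambda_am_a(z)$, whose squared norm is at most $8\ell$ by \eqref{eq:var} and $\lambda_a\le1$. Thus $\E\|\sum_t\phi_t\|\le n\sqrt{8\ell}+\sqrt n$. By the bounded differences inequality, $\|\sum_t\phi_t\|$ exceeds its mean by at most $\sqrt{2n\Lambda}$ with probability at least $1-e^{-\Lambda}$. In that case $n\|\psi\|^2\le C(n\ell+\Lambda)$.

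Now apply Bernstein's inequality conditionally and use \eqref{eq:drift}. With probability at least $1-5e^{-\Lambda}$,
\begin{equation}\label{eq:gap}
\Phi(h^*)-\Phi(h)\ge\gamma n\ell(h)-C\sqrt{n\ell(h)\Lambda}-C\Lambda\ge\frac{\gamma n\ell(h)}2-\frac{C\Lambda}\gamma .
\end{equation}

\emph{Step 4: all of $\M$.} Take $\Lambda=CdL$ with $C$ large. With probability at least $1-\delta/(3T)$, the bound \eqref{eq:gap} holds for every member of the set $\mathcal N$ from Lemma~\ref{lm:net}(i), and the conclusion of Lemma~\ref{lm:net}(ii) holds for the contexts of $I^1$ and $I^2$. Let $\hat h$ be the maximizer of $\Phi$, and let $h\in\mathcal N$ be close to it. Then
\[
\Phi(h^*)-\Phi(h)\le\Phi(\hat h)-\Phi(h)\le\Lambda .
\]
By \eqref{eq:gap}, $\ell(h)\le C\Lambda/(\gamma^2n)$. Finally $\ell(\hat h)\le\ell(h)+\rho(h,\hat h)\le\ell(h)+1/(2n)$. A union bound over the stages completes the proof.\qed

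\subsection{Proof of Lemma~\ref{lm:inst}}\label{app:inst}

Fix a round $t$ in which $\hat V_{j,a}$ is in use, so that $j=J+1$ after the last stage. Probabilities below are conditional on $\Hist_{t-1}$. Write
\[
\Delta_a=1-U_{t,a},\qquad V_a=V_{j,a}(X_{t,a}),\qquad\hat V_a=\hat V_{j,a}(X_{t,a}).
\]
These triples are independent across groups, and the regret of the round is $\Delta_{a_t}-\min_a\Delta_a$. Let $B_a$ be the function of Lemma~\ref{lm:scale} for $(\Delta_a,V_a)$. Note that $\hat V_{0,a}=V_{0,a}$.

\paragraph{Few groups.} Every block length is at least $c_0K^2L/v$. For large $c_0$, Lemma~\ref{lm:cal} gives
\[
|\hat V_a-V_a|\le\frac{(1-V_a)\vee v}{2K}.
\]
So $p_a:=\Pr(\hat V_a\ge1-v)$ lies between $v(1-\frac1{2K})$ and $v/(1-\frac1{2K})$. A product of $k\le K$ of the $p_a$ therefore lies in $[v^k/2,\,2v^k]$. In particular, in every stage,
\[
\lambda_{j,a}=\frac1K\prod_{b\ne a}p_b\ge\frac{v^{K-1}}{2K}.
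\]
Let $j\ge1$ and $e_a:=|\Delta_a-\hat V_a|$. Lemma~\ref{lm:scale} with $s=1$ gives $\E(\Delta_a-V_a)^2\le2D_{j-1,a}(h_{j-1})$. Lemma~\ref{lm:cal} gives $\E(V_a-\hat V_a)^2\le CL/n_j$. With Proposition~\ref{prop:learn} we obtain
\begin{equation}\label{eq:few}
\sum_a\E[e_a^2]\le CKL\,\dg v^{1-K}/n_j .
\end{equation}

Let $W$ be the event that $\hat V_a\ge1-v$ for all $a$. Outside $W$ the selected group minimizes $\hat V_a$, whether or not the round is a probe. By Lemma~\ref{lm:margin} with $s=1$, the complement of $W$ contributes at most $4K\sum_a\E[e_a^2]$ to $\bar r_t$.

On $W$ the regret is at most $\max_aU_{t,a}\le v+\max_ae_a\le2v+\sum_ae_a^2/v$. By independence, $W$ contributes at most
\[
2v\prod_ap_a+\frac1v\sum_a\E[e_a^2]\prod_{b\ne a}p_b\le4v^{K+1}+2\sum_a\E[e_a^2],
\]
where we used $K\ge2$. Together with \eqref{eq:few} this proves (i).

\paragraph{Many groups: accuracy of the order.} Extend $s_i=2^{-i}$ to $i=J+1$. Since $\eps T\ge1$, we have $n_{i-1}s_i\ge c_0L/2$. For large $c_0$, Lemma~\ref{lm:cal} gives, for $i\le J+1$,
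\begin{equation}\label{eq:rel}
|\hat V_{i,a}-V_{i,a}|\le(V_{i,a}\vee s_i)/10 .
\end{equation}
Hence, for $i\le J$, the mass $\sigma_{i,a}:=P_a(S_{i,a})$ lies in $[0.9s_i,\,s_i/0.9]$.

As $v=1$, every round of a stage with a nonempty shortlist is a probe. So $\lambda_{i,a}=\E[1/(1+N)]$, where $N$ counts the other shortlisted groups. Jensen's inequality bounds this from below. For an upper bound, $N$ dominates a binomial variable with parameters $K-1$ and $p=0.9s_i$, for which the expectation is at most $1/(Kp)$. Since $Ks_i\ge5L$, we get
\[
\frac1{3Ks_i}\le\lambda_{i,a}\le\frac2{Ks_i}\qquad(i\le J).
\]
Proposition~\ref{prop:learn} and $n_i\ge L\eps T/s_i$ now give
\begin{equation}\label{eq:level}
\sum_aD_{i,a}(h_i)\le CKs_i^2\eta .
\end{equation}

Both $S_{i,a}$ and $S_{i+1,a}$ are top sets of $\succ_{i+1}$, and $\sigma_{i+1,a}<\sigma_{i,a}$. So the shortlists are nested. Let $1\le j\le J+1$ and put $s:=s_{j-1}$. Each $S_{i,a}$ with $i<j$ remains a top set of $\succ_j$, and so it equals $\{V_{j,a}\le\sigma_{i,a}\}$.

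Consider a pair $x\succ_jz$ in group $a$, and let $i\le j-1$ be the largest index with $z\in S_{i,a}$. Then $x\in S_{i,a}$ too. Stages $i+1,\dots,j-1$ reorder only top sets that exclude $z$, so $x\succ_{h_i}z$. Moreover $V_{j,a}(z)\vee s\ge0.45s_i$. This is clear if $i=j-1$, and otherwise it follows from $V_{j,a}(z)\ge\sigma_{i+1,a}$. Lemma~\ref{lm:scale} and \eqref{eq:level} therefore yield
\begin{equation}\label{eq:B}
\sum_aB_a(s)\le5s^2\sum_{i<j}\frac1{s_i^2}\sum_aD_{i,a}(h_i)\le CKs^2L\eta .
\end{equation}

\paragraph{Many groups: proof of (ii).} The case $j=0$ is trivial, so let $1\le j\le J$. The shortlist is empty with probability at most $e^{-0.9Ks_j}\le1/T\le\eta$. On $S_{j,a}$ we have $V_a\le s/1.8$, so $s-V_a\ge s/3$ and
\[
\E\big[(\Delta_a-s)_+\ind{X_{t,a}\in S_{j,a}}\big]\le3B_a(s)/s .
\]
The regret is at most $\Delta_{a_t}\le s+(\Delta_{a_t}-s)_+$. By \eqref{eq:probe} and \eqref{eq:B},
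\[
\bar r_t\le\eta+s+\sum_a\lambda_{j,a}\frac{3B_a(s)}s\le2s_j+CL\eta .
\]

\paragraph{Many groups: proof of (iii).} Now $j=J+1$, $s=s_J$ and $5L\le Ks<10L$. We distinguish two cases.

First let $\Delta_{a_t}>s$. By \eqref{eq:rel}, $V_a\le s/5$ implies $\hat V_a\le s/4$, which in turn implies $V_a\le s/2$. So $V_{a_t}\le s/2$ outside an event of probability $e^{-Ks/5}\le\eta$. On $\{\Delta_a>s,\ V_a\le s/2\}$ the integrand of $B_a(s)$ is at least $s^2/8+(\Delta_a-s)s/2\ge s\Delta_a/8$. Thus
\[
\E[\Delta_{a_t}\ind{\Delta_{a_t}>s}]\le\eta+\frac8s\sum_aB_a(s)\le CL^2\eta .
\]

For the case $\Delta_{a_t}\le s$ we apply Lemma~\ref{lm:margin}. By \eqref{eq:rel}, $V_a\wedge s=\hat V_a\wedge s$ unless $V_a\le2s$. Lemma~\ref{lm:cal} and $n_J\ge L\eps T$ then give
\[
\E(V_a\wedge s-\hat V_a\wedge s)^2\le2s\cdot\frac{CsL}{n_J}\le Cs^2\eta ,
\]
where the first inequality also uses $n_Js\ge L$. Hence $\E[e_a^2]\le4B_a(s)+Cs^2\eta$. By \eqref{eq:B}, this case contributes at most $CK^2s^2L\eta\le CL^3\eta$.\qed

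\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

Set
\[
\eps:=\sqrt{\dg/T},\qquad\beta:=\eps^{1/K}/2,\qquad k:=\lfloor(d-1)/2\rfloor\in[d/4,d/2],\qquad N:=\lceil10^5/\eps\rceil .
\]
By the assumption on $T$, we may take $K\eps$ smaller than any fixed constant. We must show that the regret is at least $c\,\eps\beta T$.

\paragraph{The instances.} Each candidate has a type $u$, uniform on $[0,1)$, which the agent may observe. Split $[0,\beta)$ into $k$ equal \emph{segments}, and each segment into $N$ equal \emph{cells}. For $\theta\in\{0,1,\dots,N\}^k$, call cell $\theta_b$ of segment $b$ \emph{hidden}. If $\theta_b=0$, segment $b$ has no hidden cell. Define
\[
w_\theta(u):=\begin{cases}2-u&\text{if $u$ lies in a hidden cell,}\\ u&\text{otherwise.}\end{cases}
\]
Candidates are ranked by $w_\theta$, and the feedback is Bernoulli with mean $\frac14+\gamma w_\theta(u)\in[\frac14,\frac34]$. The variable $w_\theta(u)$ has density at most $1$, so its quantile function $Q_\theta$ has slope at least $1$. Thus Assumption~\ref{ass}(iv) holds with the single distortion $g=\frac14+\gamma Q_\theta$.

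We next realize these rankings by linear functions. Number all cells from left to right, count $[\beta,1)$ as one further cell, and let $\iota(u)$ be the number of the cell containing $u$. Put
\[
\omega(u):=e^{-u}(2N^2)^{-\iota(u)},\qquad
\pi_\theta(u):=\begin{cases}2(i-\theta_b)^2-1&\text{if $u$ lies in cell $i\in[N]$ of segment $b$,}\\1&\text{if }u\ge\beta.\end{cases}
\]
On hidden cells $\pi_\theta=-1$, so $-\omega\pi_\theta$ is positive and strictly decreasing there. Elsewhere $1\le\pi_\theta\le2N^2$, so $-\omega\pi_\theta$ is negative and strictly increasing. Hence $-\omega\pi_\theta$ and $w_\theta$ induce the same order.

Let $\mathbf 1_b$ be the indicator of segment $b$, and let $i(u)$ be the index of the cell of $u$ within its segment. Then
\[
-\omega\pi_\theta=-\omega\pi_0+\sum_{b=1}^k\big(4\theta_b\cdot\omega\,i\,\mathbf 1_b-2\theta_b^2\cdot\omega\mathbf 1_b\big).
\]
Take the $2k+1\le d$ functions $\omega\pi_0$, $\omega\,i\,\mathbf 1_b$ and $\omega\mathbf 1_b$ as the coordinates of the context, padded with a zero if needed. The context law does not depend on $\theta$. The merit $h^*=-\omega\pi_\theta$ is linear in the context and has a continuous CDF. So Assumption~\ref{ass} holds.

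Draw the $\theta_b$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on $[N]$. Let $\bar R$ be the expected regret under this prior. It suffices to bound $\bar R$ from below, and we may assume $\bar R\le\eps\beta T$. Let $T_{b,i}$ be the number of selected candidates from cell $i$ of segment $b$.

\paragraph{Most cells are rarely tried.} A candidate with $u<\beta$ who is not hidden has relative rank at most $\beta$. Selecting it costs at least $\beta$, unless all $K$ ranks are at most $2\beta$. The latter event has probability $(2\beta)^K=\eps$. Therefore
\[
\frac12\sum_{b,i}\E[T_{b,i}\mid\theta_b=0]\le\eps T+\bar R/\beta\le2\eps T .
\]
So at least half of the $kN$ pairs $(b,i)$ satisfy
\[
\E[T_{b,i}\mid\theta_b=0]\le\frac{8\eps T}{kN}\le\frac{32}{10^5\gamma^2}.
\]
Call these pairs \emph{neglected}.

Fix a neglected pair. Compare the joint laws of $(\theta_{b'})_{b'\ne b}$ and the interaction, given $\theta_b=0$ and given $\theta_b=i$. The feedback means differ only on cell $(b,i)$, and there by at most $2\gamma$. For Bernoulli means $p,q\in[\frac14,\frac34]$, the Kullback--Leibler divergence is at most $\frac{16}3(p-q)^2$. By the chain rule, the divergence of the first law from the second is at most
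\[
\tfrac{64}3\gamma^2\,\E[T_{b,i}\mid\theta_b=0]\le0.007 .
\]
Markov's and Pinsker's inequalities give
\begin{equation}\label{eq:miss}
\Pr(T_{b,i}\ge\gamma^{-2}\mid\theta_b=i)\le32\cdot10^{-5}+\sqrt{0.0035}\le1/8 .
\end{equation}

\paragraph{Missed candidates are costly.} Call a round a \emph{$b$-opportunity} if one candidate lies in the hidden cell of segment $b$, while all others are not hidden and have $u\le1-\frac1{2K}$. Opportunities for different segments are disjoint. In an opportunity, all types above $1-\frac1{2K}$ rank between the hidden candidate and its competitors. Failing to select the hidden candidate therefore costs at least $\frac1{2K}$.

The hidden mass is at most $\beta/N\le\frac1{4K}$. So, given any $\theta$ with $\theta_b\neq0$, the number $O_b$ of $b$-opportunities is binomial with $T$ trials and success probability at least
\[
K\cdot\frac{\beta}{kN}\Big(1-\frac3{4K}\Big)^{K-1}\ge q:=\frac{K\beta}{4kN}.
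\]
From $K\beta\ge\sqrt\eps$, $N\le2\cdot10^5/\eps$ and $T\eps^2/k\ge2\gamma^{-2}$ we get
\[
Tq\ge\frac{\gamma^{-2}}{4\cdot10^5\sqrt\eps}\ge32\gamma^{-2},
\]
because $\eps$ is small. The Chernoff bound gives $\Pr(O_b\le Tq/2\mid\theta_b=i)\le e^{-4}\le1/8$.

Combine this with \eqref{eq:miss}. For a neglected pair $(b,i)$, given $\theta_b=i$, with probability at least $3/4$ the policy misses at least $O_b-T_{b,i}\ge Tq/4$ of the $b$-opportunities. Each event $\{\theta_b=i\}$ has probability $1/(2N)$. Summing over the neglected pairs,
\[
\bar R\ge\frac{kN}2\cdot\frac1{2N}\cdot\frac34\cdot\frac{Tq}4\cdot\frac1{2K}=\frac{3\beta T}{512N}\ge c\,\eps\beta T .
\]
Since $2\eps\beta T=\dg^{\frac12+\frac1{2K}}T^{\frac12-\frac1{2K}}$, some $\theta$ gives the required instance.\qed

\end{document}
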